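\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Semiparametric two-component mixtures under L-moments constraints: root-$n$ estimation without a finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mixtures of a parametric component and of a component known only through L-moments constraints. The model makes sense whenever the mean is finite, but the asymptotic normality of the $\varphi$-divergence estimator of Al Mohamad (2016) was obtained under a condition stronger than a finite variance. Under the usual identification and smoothness assumptions, we show that this estimator and its Lagrange multiplier are jointly root-$n$ normal if and only if the variance is finite. We then construct an estimator which is root-$n$ normal when only the mean is finite, provided that the Jacobian of the constraints keeps full rank after one direction per heavy tail is removed. If the parametric component is regular, this estimator is locally asymptotically minimax over neighborhoods which allow these heavy tails, and the rank condition is necessary for root-$n$ estimation uniformly over them. Under a mild regularity condition on the tails, a variant does as well without being told which tails are heavy. Some such condition is unavoidable unless the removed directions are redundant.
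\end{abstract}

\section*{Introduction}
Consider independent observations with density
\begin{equation}\label{eq:mix}
f(x)=\lambda f_1(x|\theta)+(1-\lambda)f_0(x),\qquad x\in\R,
\end{equation}
where the proportion $\lambda$, the parameter $\theta$ and the density $f_0$ are unknown. Some information on $f_0$ is needed to recover $(\lambda,\theta)$. \citet{BDV} and \citet{BV} use symmetry, and \citet{AB} use moment conditions. \citet{AM} prescribes the L-moments of $f_0$ up to a parameter $\alpha$, and estimates $\phi=(\lambda,\theta,\alpha)$ by minimizing a $\varphi$-divergence between quantile measures, as \citet{BD} do for a single component.

L-moments are attractive for heavy-tailed data because they only require a finite mean. The available theory requires much more. Both the consistency and the asymptotic normality in \citet[Theorems 4.2 and 4.3]{AM} assume that the cdf $F$ of the mixture satisfies
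\begin{equation}\label{eq:L21}
\int\sqrt{F(y)(1-F(y))}\,dy<\infty,
\end{equation}
which is strictly stronger than a finite variance. We know of no later improvement for this model.

Related work suggests that a finite variance should be the limit. It is the classical condition for the normality of sample L-moments \citep{Stigler,H90}. \citet{BK} prove that without it the Lorenz curve and the Gini coefficient have no regular root-$n$ estimator. The usual remedy is to use weights which vanish in the tails, as in the trimmed L-moments of \citet{ES}; these are linear combinations of ordinary L-moments \citep{H07}. In another direction, \citet{ACM} carry the optimal weighting of \citet{Hansen} over to L-moments in parametric models. These works do not say how much information a given finite set of L-moments constraints carries when the variance may be infinite.

We answer this question for model \eqref{eq:mix}. Each tail acts on the vector of constraints along one known direction, and an infinite variance destroys the information in that direction and in no other. Under identification and smoothness assumptions, we obtain the following results.
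\begin{itemize}
\item The divergence estimator is strongly consistent under a finite mean. The joint root-$n$ normality studied by \citet{AM} holds exactly when the variance is finite (Theorems \ref{th:cons} and \ref{th:old}).
\item A new estimator is root-$n$ normal under a finite mean, with no other condition on the tails (Theorem \ref{th:main}, our main result). It needs a rank condition, which requires one spare constraint for each tail that may be heavy.
\item For a regular parametric component, its covariance is the local asymptotic minimax bound, and no estimator is locally uniformly root-$n$ consistent if the rank condition fails (Theorem \ref{th:eff}).
\item The heavy tails need not be specified if they satisfy a condition which covers regular variation with index in $(1,2]$ (Theorem \ref{th:adapt}). For arbitrary tails no estimator can adapt in this way, unless the tail directions are redundant (Theorem \ref{th:no}).
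\end{itemize}
The combinations of constraints that we keep are trimmed L-moments, and their weighting is Hansen's. When the variance is finite, our bound is the analogue of that of \citet{Ch}. When it is infinite, the bound is reminiscent of the result of \citet{AK} that moments with unrestricted misspecification may as well be dropped, although here every constraint holds exactly.

Section \ref{s:model} presents the model and Section \ref{s:est} the estimators. Section \ref{s:asy} states their asymptotic properties. Section \ref{s:ex} works out a Pareto mixture in which the rate improves from $n^{-1/3}$ to $n^{-1/2}$. The proofs are in the Appendix.

\section{Mixture models defined through L-moments constraints}\label{s:model}
\subsection{L-moments and tail directions}
Let $L_r$ be the shifted Legendre polynomial of degree $r$, so that $L_r(1)=1$ and $L_r(0)=(-1)^r$. Fix $\ell\ge2$ and put $q=\ell-1$, $K_r(t)=\int_0^tL_{r-1}$ and $K=(K_2,\dots,K_\ell)^t$. The coordinates of $K$ form a basis of the polynomials of degree at most $\ell$ which vanish at $0$ and $1$. For a bounded function $G$ with $G-\one_{[0,\infty)}\in L^1(\R)$, let
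\[
\Lambda(G)=\int K(G(y))\,dy .
\]
If $G$ is the cdf of a law with finite mean, $-\Lambda(G)$ is its vector of L-moments of orders $2,\dots,\ell$. The letter $Q$ will denote both a law with finite mean and its cdf. Norms such as $\|Q-F\|_1$ always refer to cdfs.

The two tails are indexed by $\sigma\in\{-,+\}$. Write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and define the \emph{tail directions}
\[
v_+=K'(1)=(1,1,1,\dots)^t,\qquad v_-=-K'(0)=(1,-1,1,\dots)^t .
\]
For $S\subset\{-,+\}$, let $\mathcal V_S$ be the span of $\{v_\sigma:\sigma\in S\}$. Let $A_S$ be a matrix whose rows form a basis of $\mathcal V_S^\perp$, with $A_\emptyset=\Id$.

\subsection{The model}
The parameter $\phi=(\lambda,\theta,\alpha)$ ranges over a set $\Phi\subset\R^p$ on which $0<\lambda<1$. Each law $P_1(.|\theta)$ has a density and a finite mean, and its cdf is $F_1(.|\theta)$. The function $m$, with values in $\R^q$, is known.

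\begin{definition}
The model $\M$ is the set of pairs $\omega=(\phi,P_0)$ such that $\phi\in\Phi$ and $P_0$ has a density $f_0$, a finite mean, and a cdf satisfying $\Lambda(F_0)=m(\alpha)$. Under $\omega$, the observations $X_1,\dots,X_n$ are i.i.d.\ with law $P_\omega=\lambda P_1(.|\theta)+(1-\lambda)P_0$ and cdf $F_\omega$.
\end{definition}

The true point is $\omega^*=(\phi^*,P_0^*)$. We write $F=F_{\omega^*}$, and $F_n$ for the empirical cdf. The set of heavy tails is
\[
S^*=\{\sigma:\E X_\sigma^2=\infty\}.
\]
For a cdf $Q$, put $G_{\phi,Q}=(Q-\lambda F_1(.|\theta))/(1-\lambda)$, which need not be a cdf, and
\begin{gather*}
g(\phi,Q)=m(\alpha)-\Lambda(G_{\phi,Q}),\qquad
\Omega(\phi,Q)=\int K(G_{\phi,Q})K(G_{\phi,Q})^t\,dy,\\
u(x|\phi,Q)=\frac1{1-\lambda}\int_0^xK'(G_{\phi,Q}(y))\,dy .
\end{gather*}
We abbreviate $g_n=g(.,F_n)$, $\Omega=\Omega(\phi^*,F)$, $u=u(.|\phi^*,F)$ and $\zeta=u-\E u(X)$. The $q\times p$ Jacobian $\partial_\phi g(\phi^*,F)$ is denoted by $J$.

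\section{Estimation}\label{s:est}
\subsection{The $\varphi$-divergence estimator}
Let $\psi$ be the convex conjugate of the generator of the divergence. We only use that $\psi:\R\to(-\infty,\infty]$ is convex and that $\psi(t)=t+t^2/2+o(t^2)$ at $0$, which covers the Cressie--Read family. Put
\[
H_n(\phi,\xi)=\xi^tm(\alpha)-\int\psi\big(\xi^tK(G_{\phi,F_n}(y))\big)dy,\qquad
D_n(\phi)=\sup_{\xi\in\R^q}H_n(\phi,\xi).
\]
The estimator $\hat\phi$ of \citet{AM} minimizes $D_n$. To avoid questions of existence, we accept any $\hat\phi\in\Phi$ with $D_n(\hat\phi)\le\inf_\Phi D_n+n^{-2}$. We write $\hat\xi$ for a maximizer of $H_n(\hat\phi,.)$; we shall see that one exists for large $n$. All estimators are taken measurable.

\subsection{Estimators for heavy-tailed data}
Let $\hat\Sigma$ be the empirical covariance matrix of the vectors $u(X_i|\hat\phi,F_n)$, $i\le n$. Choose the set $S$ of tails which are allowed to be heavy. The choice $S=\{-,+\}$ assumes nothing, and $S=\{+\}$ suffices for nonnegative data.

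\begin{definition}\label{def:new}
The estimators $\tilde\phi_S$ and $\check\phi$ minimize $g_n(\phi)^tW_ng_n(\phi)$ over $\Phi$, where
\begin{align}
W_n&=A_S^t(A_S\hat\Sigma A_S^t)^{-1}A_S+n^{-1/2}\Id&&\text{for }\tilde\phi_S,\label{eq:W1}\\
W_n&=\hat\Sigma^{-1}+n^{-1/2}\Id&&\text{for }\check\phi.\label{eq:W2}
\end{align}
An inverse which does not exist is replaced by the identity.
\end{definition}

The term $n^{-1/2}\Id$ is large enough for all the constraints to take part in locating $\phi^*$, so the reduced system $A_Sg(\phi,F)=0$ may have other roots. It is small enough to keep the tail directions out of the limit law, however slowly the sample mean converges.

\section{Asymptotic properties}\label{s:asy}
We use the following assumptions.
\begin{itemize}
\item[C1.] $\Phi$ is compact, $m$ is continuous, and $\theta\mapsto F_1(.|\theta)$ is continuous for the $L^1$ distance.
\item[C2.] $\phi^*$ is the only zero of $g(.,F)$ in $\Phi$.
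\item[C3.] $\phi^*$ is interior to $\Phi$, $m$ is $\mathcal C^1$ near $\alpha^*$, and the map $\theta\mapsto F_1(.|\theta)-F_1(.|\theta^*)\in L^1(\R)$ is $\mathcal C^1$ near $\theta^*$.
\item[C4($S$).] $A_SJ$ has rank $p$.
\end{itemize}
Assumption C2 says that the population divergence has a unique minimizer, as \citet{AM} assumes. Assumptions C3 and C4($\emptyset$) follow from the hypotheses of his Theorem 4.3. For $S\neq\emptyset$, C4($S$) is an additional requirement, to which we return in Proposition \ref{pr:rank} and Theorem \ref{th:eff}(c).

In the next lemma, cdfs carry the $L^1$ distance.

\begin{lemma}\label{le:basic}
Assume C1.
\begin{itemize}
\item[(a)] The maps $g(\phi,Q)$ and $\Omega(\phi,Q)$ are jointly continuous, and are Lipschitz in $Q$ uniformly in $\phi$. Under C3, $\partial_\phi g(\phi,Q)$ exists and is jointly continuous for $\phi$ near $\phi^*$.
\item[(b)] We have
\begin{equation}\label{eq:split}
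(1-\lambda)u(x|\phi,Q)=v_+x_++v_-x_-+\beta(x|\phi,Q),
\end{equation}
where $\beta(.|\phi,Q)$ is bounded and continuous, and depends continuously on $(\phi,Q)$ for the uniform norm.
\item[(c)] $\Omega$ is positive definite, and for $c\ne0$ the function $c^tu$ is not $P_0^*$-a.s.\ constant.
\end{itemize}
\end{lemma}

\subsection{Consistency}
\begin{theorem}\label{th:cons}
Under C1 and C2, $\hat\phi\to\phi^*$ and $\hat\xi\to0$ almost surely.
\end{theorem}

\subsection{Asymptotic normality}
The constraints can be linearized with an error of order $1/n$, whatever the tails. Put $Z_n=g_n(\phi^*)$ and $\bar\zeta_n=n^{-1}\sum_i\zeta(X_i)$.

\begin{proposition}\label{pr:lin}
Under C1, $\E|Z_n-\bar\zeta_n|\le C\,\E|X|/n$, where $C$ depends only on $\ell$ and $\Phi$.
\end{proposition}

We first determine the exact range of validity of the known limit theorem. Let
\[
B=(J^t\Omega^{-1}J)^{-1}J^t\Omega^{-1},\qquad \Pi=\Omega^{-1}(\Id-JB).
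\]

\begin{theorem}\label{th:old}
Assume C1--C3 and C4($\emptyset$). Almost surely,
\begin{equation}\label{eq:old}
\begin{pmatrix}\hat\phi-\phi^*\\ \hat\xi\end{pmatrix}
=\begin{pmatrix}-B\\ \Pi\end{pmatrix}Z_n+o(|Z_n|)+O(1/n).
\end{equation}
\begin{itemize}
\item[(a)] If $\E X^2<\infty$, then $\sqrt n(\hat\phi-\phi^*,\hat\xi)$ converges in law to $(-BZ,\Pi Z)$, where $Z\sim\N(0,\Sigma)$ and $\Sigma=\Var\zeta(X)$.
\item[(b)] If $\E X^2=\infty$, then $\sqrt n(|\hat\phi-\phi^*|+|\hat\xi|)\to\infty$ in probability. If moreover $B$ is one-to-one on $\mathcal V_{S^*}$, as it is when $p=q$, then $\sqrt n|\hat\phi-\phi^*|\to\infty$ in probability.
\end{itemize}
\end{theorem}

\begin{remark}
A tail $1-F(x)\sim(x\log x)^{-2}$ is allowed in (a) but violates \eqref{eq:L21}. The covariance of $\hat\phi$ differs in two places from the formula printed in \citet{AM}: $\Sigma$ contains a factor $(1-\lambda^*)^{-2}$, and the matrix inverted in $B$ is $J^t\Omega^{-1}J$ instead of $J^t\Omega J$.
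\end{remark}

Let $S\supset S^*$. By Lemma \ref{le:basic}, $\Gamma_S=\Var(A_S\zeta(X))$ is finite and positive definite. Define
\[
W_S=A_S^t\Gamma_S^{-1}A_S,\qquad I_S=J^tW_SJ,\qquad \chi_S=-I_S^{-1}J^tW_S\zeta,
\]
the last one under C4($S$). If $\mathcal V_S=\R^q$, we set $W_S=0$.

\begin{theorem}\label{th:main}
Let $S\supset S^*$; for $S=\{-,+\}$ this only requires $\E|X|<\infty$. Assume C1--C3 and C4($S$). Then
\begin{equation}\label{eq:main}
\sqrt n(\tilde\phi_S-\phi^*)=\frac1{\sqrt n}\sum_{i=1}^n\chi_S(X_i)+o_P(1)\xrightarrow{\ \mathcal L\ }\N(0,I_S^{-1}),
\end{equation}
and $\hat I=\partial g_n(\hat\phi)^tW_n\,\partial g_n(\hat\phi)$ tends to $I_S$ in probability.

The convergence is locally uniform. Let $\omega_n=(\phi_n,P_{0,n})\in\M$ satisfy $\phi_n\to\phi^*$ and $\|F_{0,n}-F_0^*\|_1\to0$, and let $x_\sigma^2$ be uniformly integrable under $(P_{\omega_n})$ for $\sigma\notin S$. Then, under $\omega_n$, $\sqrt n(\tilde\phi_S-\phi_n)\to\N(0,I_S^{-1})$ in law and $\hat I\to I_S$ in probability.
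\end{theorem}

Wald confidence regions are therefore asymptotically valid. For $S=\{-,+\}$, the influence function $\chi_S$ is bounded by \eqref{eq:split}.

In the examples of \citet{AM}, $m(\alpha)$ is computed from a parametric family. In that situation, adding constraints is enough to obtain C4($S$).

\begin{proposition}\label{pr:rank}
Assume C1 and C3. Suppose that $m(\alpha)=\Lambda(F_0(.|\alpha))$ for every $\ell$, where $F_0(.|\alpha^*)=F_0^*$ and the family of cdfs $F_0(.|\alpha)$ is $\mathcal C^1$ in $L^1$ near $\alpha^*$. Suppose that all the laws in the two families are carried by an open interval on which $0<F_0^*<1$. If C4($\emptyset$) holds for one value of $\ell$, then C4($S$) holds for every $S$ and all large $\ell$.
\end{proposition}

The estimator $\check\phi$ does not use $S$. It finds the heavy tails by itself when they are not too irregular.

\begin{theorem}\label{th:adapt}
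Assume C1--C3 and C4($S^*$). Suppose that for each $\sigma\in S^*$,
\begin{equation}\label{eq:feller}
\limsup_{t\to\infty}\frac{t\,\E[X_\sigma\one_{X_\sigma>t}]}{\E[X_\sigma^2\one_{X_\sigma\le t}]}<\infty .
\end{equation}
Then $\check\phi$ satisfies \eqref{eq:main} with $S=S^*$, and the matrix $\hat I$ built from \eqref{eq:W2} tends to $I_{S^*}$ in probability.
\end{theorem}

Condition \eqref{eq:feller} is of the Feller type familiar from the theory of self-normalized sums. It is void when the variance is finite. By Karamata's theorem, it holds if $\PP(X_\sigma>t)$ is regularly varying with index $-a$, $1<a\le2$.

\subsection{Efficiency and the limits of adaptation}
For the lower bounds, the parametric component has to be regular.
\begin{itemize}
\item[C5($S$).] For $\theta$ in a neighborhood of $\theta^*$, the family $P_1(.|\theta)$ is differentiable in quadratic mean, and $x_\sigma^2$ is uniformly integrable under it for $\sigma\notin S$.
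\end{itemize}
Fix a continuous function $w(x)\ge1+|x|$ such that
\[
w(x)\ge x_\sigma^2\quad(\sigma\notin S),\qquad\qquad w(x)=o(x^2)\ \text{ as }x\to\sigma\infty\quad(\sigma\in S).
\]
Let $\M_w=\{\omega\in\M:\int w\,dP_0<\infty\}$, with the distance
\[
d_w(\omega,\omega')=|\phi-\phi'|+\int w\,|f_0-f_0'|\,dx .
\]
Under C1 it is a closed subset of $\Phi\times L^1(w\,dx)$, hence complete. Let $\mathcal B_\delta$ be its open ball with center $\omega^*$ and radius $\delta$. These balls can be very small: $w$ may grow like $x^2/\log|x|$, which controls every moment of order less than $2$.

A \emph{path} through $(\phi,P_0)$ is a curve $t\mapsto(\phi+th,(1+tb_t)P_0)$ in $\M$, where $b_t$ converges uniformly to a bounded function $b$ as $t\to0$. An estimator $T_n$ is \emph{regular} if $\sqrt n(T_n-\phi)-h$ has the same limit law along all paths, taken at $t=n^{-1/2}$. A \emph{loss} is a bounded continuous function $\mathsf L\ge0$ with convex symmetric sublevel sets.

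\begin{theorem}\label{th:eff}
Assume C1, C3 and C5($S$).
\begin{itemize}
\item[(a)] If $S=S^*$, C4($S$) holds and $P_1(.|\theta^*)\ll P_0^*$, then $\chi_S$ is the efficient influence function. The limit law of any regular estimator is the convolution of $\N(0,I_S^{-1})$ with some law.
\item[(b)] If $\omega^*\in\M_w$ and C4($S$) holds, then for all estimators $T_n$, all losses and all $\delta>0$,
\[
\liminf_{n\to\infty}\sup_{\omega\in\mathcal B_\delta}\E_\omega\mathsf L\big(\sqrt n(T_n-\phi)\big)\ge\int\mathsf L\,d\N(0,I_S^{-1}).
\]
If C2 also holds, $\tilde\phi_S$ attains the bound:
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\sup_{\omega\in\mathcal B_\delta}\E_\omega\mathsf L\big(\sqrt n(\tilde\phi_S-\phi)\big)=\int\mathsf L\,d\N(0,I_S^{-1}).
\]
\item[(c)] If $\omega^*\in\M_w$ and C4($S$) fails, then for all estimators $T_n$ and all $\delta,M>0$,
\[
\liminf_{n\to\infty}\sup_{\omega\in\mathcal B_\delta}\PP_\omega\big(\sqrt n|T_n-\phi|>M\big)\ge1/2 .
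\]
\end{itemize}
\end{theorem}

When the variance is finite we have $I_\emptyset\succeq I_S$, and equality means that the tail directions are redundant in the sense of \citet{BQSW}. One would like a single estimator which attains $I_\emptyset^{-1}$ when the variance is finite and stays root-$n$ consistent otherwise. Outside the redundant case, there is none.

\begin{theorem}\label{th:no}
Assume C1, C3, C4($S$) and C5($S$). Suppose that $\omega^*\in\M_w$, that $P_0^*$ and the $P_1(.|\theta)$ for $\theta$ near $\theta^*$ have finite variances, and that $I_\emptyset\ne I_S$ at $\omega^*$. Let $T_n$ satisfy
\begin{equation}\label{eq:effT}
\sqrt n(T_n-\phi)=\frac1{\sqrt n}\sum_{i=1}^n\chi_\emptyset(X_i)+o_P(1)
\end{equation}
under every $\omega$ of finite variance in a $d_w$-neighborhood of $\omega^*$, with $\chi_\emptyset$ computed at $\omega$. Then, for some $\delta>0$, the sequence $\sqrt n(T_n-\phi)$ fails to be tight for all $\omega$ in a dense $G_\delta$ subset of $\mathcal B_\delta$.
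\end{theorem}

\begin{remark}
If C2 also holds at $\omega^*$, it holds throughout a small ball. Indeed, by Lemma \ref{le:basic}(a), the zeros of $g(.,F_\omega)$ are close to $\phi^*$, and there the map is one-to-one because its derivative is close to $J$. Hence $\tilde\phi_S$ is root-$n$ normal at every point of the ball. Moreover $\check\phi$ satisfies \eqref{eq:effT}, so \eqref{eq:feller} cannot be deleted from Theorem \ref{th:adapt}.
\end{remark}

\section{A worked example}\label{s:ex}
\subsection{A two-component Pareto mixture}
For $x\ge0$ let $z=(1+x)^{-3/2}$, $F_0^*=1-z$ and $F_1=1-z^2$. Suppose that $F_1$ and the second and third L-moments of $F_0^*$ are known. Then $\phi=\lambda$, and we take $\Phi=[0.1,0.8]$ with $\lambda^*$ interior. Here $S^*=\{+\}$.

The assumptions and the limit laws for $\lambda$ do not depend on the basis chosen for $K$. We use $(z-z^2,\,z^2-z^3)$, written in terms of the survival function. Then $v_+=(-1,0)^t$ and $A_{\{+\}}=(0,1)$. All integrals follow from $\int_0^\infty z^j\,dx=2/(3j-2)$.

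With $t=(\lambda-\lambda^*)/(1-\lambda)$, we have $1-G_{\lambda,F}=z+t(z-z^2)$. The first coordinate of $g(\lambda,F)$ is $-\frac{15}{14}t+\frac9{70}t^2$. Its nonzero root is $25/3$, whereas $t\le7/2$ on $\Phi$, so C2 holds. Furthermore
\[
J=-\frac1{1-\lambda^*}\begin{pmatrix}15/14\\6/35\end{pmatrix},\qquad
\Omega=\begin{pmatrix}9/70&18/455\\18/455&9/520\end{pmatrix}.
\]
Thus C4($\{+\}$) holds, and $Bv_+\ne0$ because $\frac{15}{14}\cdot\frac9{520}\ne\frac6{35}\cdot\frac{18}{455}$.

By \eqref{eq:split} and Proposition \ref{pr:lin}, $Z_n=v_+(\bar X_n-\E X)/(1-\lambda^*)+O_P(n^{-1/2})$. By \eqref{eq:old}, $n^{1/3}(\hat\lambda-\lambda^*)$ therefore converges to a nondegenerate stable law of index $3/2$, whichever divergence is used. In contrast, both estimators of Definition \ref{def:new}, with $S=\{+\}$, are root-$n$ normal and efficient. Their asymptotic variance is
\[
(35/6)^2\,\Var\Big(4(1+X)^{-1/2}-\tfrac32(1+X)^{-2}\Big).
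\]

\subsection{Conclusions}
A finite variance is the exact threshold for the joint limit theorem of the divergence estimator. The model itself can be estimated at the parametric rate under a finite mean, as long as C4($S$) holds, and the optimal covariance is then $I_S^{-1}$. Our results are asymptotic, and we have not studied finite samples by simulation. We have also not determined the best rate when C4($S$) fails.

\section{Appendix: Proofs}
Under C1, all the functions $G_{\phi,Q}$ take their values in one compact interval. For such functions, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\Big|\Lambda(\tilde G)-\Lambda(G)-\int K'(G)(\tilde G-G)\,dy\Big|\le C\int(\tilde G-G)^2dy .
\end{equation}
If $\mu$ is a finite signed measure of total mass zero and $x\mapsto\int_0^x|a|$ is $|\mu|$-integrable, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int a(y)\,\mu((-\infty,y])\,dy=-\int\Big(\int_0^xa(y)\,dy\Big)d\mu(x).
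\end{equation}
We write $A$ and $\Gamma$ for $A_S$ and $\Gamma_S$.

\subsection{Proof of Lemma \ref{le:basic}}
(a) The map $(\phi,Q)\mapsto G_{\phi,Q}-\one_{[0,\infty)}\in L^1$ is continuous, and Lipschitz in $Q$ uniformly in $\phi$. Since $K$ and $KK^t$ are Lipschitz on compact sets, the first claim follows. Under C3 this map is differentiable in $\phi$, with the jointly $L^1$-continuous derivative
\begin{equation}\label{eq:Gdot}
\dot Gh=h_\lambda\frac{Q-F_1(.|\theta)}{(1-\lambda)^2}-\frac\lambda{1-\lambda}\,\partial_\theta F_1(.|\theta)h_\theta .
\end{equation}
We use the following fact. If $a_j$ is uniformly bounded and tends to $0$ in $L^1$, then $\int|a_j||\dot G|\to0$. Indeed, this integral is at most $M\|a_j\|_1+C\int|\dot G|\one_{|\dot G|>M}$ for every $M$. For $a_h=G_{\phi+h,Q}-G_{\phi,Q}$, it yields
\[
\int a_h^2\le|h|\int|a_h||\dot G|+C\|a_h-\dot Gh\|_1=o(|h|).
\]
By \eqref{eq:taylor},
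\begin{equation}\label{eq:J}
\partial_\phi g(\phi,Q)h=\partial m(\alpha)h_\alpha-\int K'(G_{\phi,Q})\,\dot Gh\,dy .
\end{equation}
The same fact, applied to increments of $K'(G_{\phi,Q})$, gives the joint continuity.

(b) Take $\beta(x|\phi,Q)=\int_0^x[K'(G_{\phi,Q}(y))-K'(\one_{y\ge0})]\,dy$ and use that $K'$ is Lipschitz on compact sets.

(c) For $c\ne0$, the polynomials $c^tK$ and $c^tK'$ are nonzero. Choose an open subinterval of $(0,1)$ on which neither vanishes. As $F_0^*$ is continuous, its preimage is an interval of positive length and of positive $P_0^*$-measure. On this preimage $c^tK(F_0^*)\ne0$, so $c^t\Omega c>0$. Also $c^tu$ is strictly monotone there, and $P_0^*$ has no atoms.\qed

\subsection{Proof of Theorem \ref{th:cons}}
Since the mean is finite, $\|F_n-F\|_1\to0$ almost surely. The rest of the proof is deterministic and uses only this convergence.

The function $\rho(t)=\psi(t)-t$ is convex and nonnegative, and
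\[
H_n(\phi,\xi)=\xi^tg_n(\phi)-\int\rho\big(\xi^tK(G_{\phi,F_n})\big)dy .
\]
Since $K(G_{\phi,F_n})$ is uniformly bounded,
\begin{equation}\label{eq:quad}
H_n(\phi,\xi)=\xi^tg_n(\phi)-\big(\tfrac12+o(1)\big)\,\xi^t\Omega(\phi,F_n)\xi\qquad(\xi\to0),
\end{equation}
uniformly in $n$ and $\phi$. The matrices $\Omega(\phi,F_n)$ are uniformly bounded. Taking $\xi$ in the direction of $g_n(\phi)$, with length a small multiple of $\min(1,|g_n(\phi)|)$, we obtain $c>0$ such that
\begin{equation}\label{eq:lower}
D_n(\phi)\ge c\min\big(|g_n(\phi)|,|g_n(\phi)|^2\big),\qquad\phi\in\Phi .
\end{equation}

Now let $\phi_n\to\phi^*$ and $\gamma_n=g_n(\phi_n)$. Then $\gamma_n\to0$ and $\Omega(\phi_n,F_n)\to\Omega$. By \eqref{eq:quad}, for large $n$ the function $H_n(\phi_n,.)$ is negative on a fixed small sphere. It is concave and vanishes at $0$, so its maximizers exist and lie inside the sphere. As the maximum is nonnegative, \eqref{eq:quad} shows that they are $O(|\gamma_n|)$. For $\xi=O(|\gamma_n|)$ we have $H_n(\phi_n,\xi)=\xi^t\gamma_n-\frac12\xi^t\Omega\xi+o(|\gamma_n|^2)$. Hence any maximizer $\xi_n$ satisfies
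\begin{equation}\label{eq:local}
D_n(\phi_n)=\tfrac12\gamma_n^t\Omega^{-1}\gamma_n+o(|\gamma_n|^2),\qquad
\xi_n=\Omega^{-1}\gamma_n+o(|\gamma_n|).
\end{equation}
In particular $D_n(\phi^*)\to0$, so $D_n(\hat\phi)\to0$. By \eqref{eq:lower} and Lemma \ref{le:basic}(a), $g(\hat\phi,F)\to0$. Compactness and C2 give $\hat\phi\to\phi^*$, and \eqref{eq:local} gives $\hat\xi\to0$.\qed

\subsection{Proof of Proposition \ref{pr:lin}}
We have $Z_n=\Lambda(F_0^*)-\Lambda\big(F_0^*+(F_n-F)/(1-\lambda^*)\big)$. By \eqref{eq:fubini}, the linear term of this difference is $\bar\zeta_n$. By \eqref{eq:taylor}, the remainder is at most $C\int(F_n-F)^2$, and
\[
\E\int(F_n-F)^2dy=\frac1n\int F(1-F)\,dy\le\frac{\E|X|}n .
\]
This last bound plays the same role in \citet{BK}.\qed

\subsection{Proof of Theorem \ref{th:old}}
We work on the event $\|F_n-F\|_1\to0$. By Lemma \ref{le:basic}(a), $g_n(\phi^*+h_n)=Z_n+Jh_n+o(|h_n|)$ whenever $h_n\to0$. Put $h_n=\hat\phi-\phi^*$, $e_n=|Z_n|+1/n$ and $|z|_*^2=z^t\Omega^{-1}z$.

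Comparing $D_n(\hat\phi)$ with $D_n(\phi^*)$ through \eqref{eq:local} gives $g_n(\hat\phi)=O(e_n)$. As $J$ is one-to-one, $h_n=O(e_n)$. Comparing next with $D_n(\phi^*-BZ_n)$ gives
\[
|Z_n+Jh_n|_*^2\le|Z_n-JBZ_n|_*^2+o(e_n^2)+2n^{-2}.
\]
The matrix $JB$ is the orthogonal projection on the range of $J$ for $|.|_*$. Hence $|J(h_n+BZ_n)|_*^2\le o(e_n^2)+2n^{-2}$. This gives the first row of \eqref{eq:old}, and \eqref{eq:local} gives the second.

By \eqref{eq:split}, $\E|\zeta(X)|^2<\infty$ if and only if $\E X^2<\infty$. Part (a) follows from Proposition \ref{pr:lin} and the central limit theorem.

For (b), let $Y_i$ be a coordinate of $\zeta(X_i)$ with infinite variance. Let $\pi_t=\PP(|Y_1|\le t)$, and let $s_t^2$ be the variance of $Y_1$ given $|Y_1|\le t$, so that $s_t\to\infty$. Condition on the indices and the values of the $Y_i$ with $|Y_i|>t$. The central limit theorem for the other terms, which holds uniformly over intervals, gives
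\[
\limsup_n\PP\Big(\Big|\sum_{i\le n}Y_i\Big|\le M\sqrt n\Big)\le\frac{M}{s_t\sqrt{\pi_t}} .
\]
Letting $t\to\infty$ shows that $\sqrt n|\bar\zeta_n|\to\infty$, and so $\sqrt n|Z_n|\to\infty$, in probability. The matrix in \eqref{eq:old} is one-to-one because $JB+\Omega\Pi=\Id$. This proves the first claim.

By \eqref{eq:split} and Proposition \ref{pr:lin}, $Z_n$ is within $O_P(n^{-1/2})$ of $\mathcal V_{S^*}$. If $B$ is one-to-one on this space, then $|BZ_n|\ge c|Z_n|-O_P(n^{-1/2})$ for some $c>0$, and the second claim follows.\qed

\subsection{Proof of Theorem \ref{th:main}}
We work under $\omega_n$, which includes the case $\omega_n=\omega^*$, and now write $Z_n=g_n(\phi_n)$.

\emph{Step 1: the empirical quantities.} We have $\|F_{\omega_n}-F\|_1\to0$ and $\E|F_n-F_{\omega_n}|\le\min\{n^{-1/2},2F_{\omega_n}(1-F_{\omega_n})\}$ pointwise. Therefore
\[
\E\|F_n-F\|_1\le\int\min\{n^{-1/2},2F(1-F)\}\,dy+3\|F_{\omega_n}-F\|_1\to0 .
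\]
It follows that $Z_n\to0$ and, by the deterministic argument of Theorem \ref{th:cons}, that $\hat\phi\to\phi^*$, both in probability.

Let $e(x)=1+\sum_{\sigma\notin S}x_\sigma$. Since $Av_\sigma=0$ for $\sigma\in S$, Lemma \ref{le:basic}(b) gives $|Au|\le Ce$ and
\[
\sup_x\frac{|Au(x|\phi_n,F_{\omega_n})-Au(x)|}{e(x)}\to0,\qquad
\sup_x\frac{|Au(x|\hat\phi,F_n)-Au(x)|}{e(x)}=o_P(1).
\]
The laws $P_{\omega_n}$ converge weakly to $P_{\omega^*}$, and $e^2$ is uniformly integrable under them. The weak law for triangular arrays, Lindeberg's theorem and Proposition \ref{pr:lin} applied at $\omega_n$ now give
\begin{equation}\label{eq:clt}
A\hat\Sigma A^t\to\Gamma\ \text{ in probability},\qquad\sqrt n\,AZ_n\to\N(0,\Gamma)\ \text{ in law}.
\end{equation}
Consequently $W_SZ_n=O_P(n^{-1/2})$, and the weight \eqref{eq:W1} satisfies
\begin{equation}\label{eq:weights}
W_n\succeq n^{-1/2}\Id,\qquad W_n=W_S+o_P(1),\qquad W_nZ_n=W_SZ_n+o_P(n^{-1/2}).
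\end{equation}

\emph{Step 2: the minimizer.} Let $\tilde\phi$ minimize $g_n^tW_ng_n$, for any symmetric weight satisfying \eqref{eq:weights}. Since $Z_n=o_P(1)$ and $W_nZ_n=O_P(n^{-1/2})$,
\[
n^{-1/2}|g_n(\tilde\phi)|^2\le Z_n^tW_nZ_n=o_P(n^{-1/2}).
\]
Thus $g_n(\tilde\phi)\to0$, and $\tilde\phi\to\phi^*$ in probability by C2. With probability tending to one, $\tilde\phi$ is an interior point and $\partial g_n(\tilde\phi)^tW_ng_n(\tilde\phi)=0$. By Lemma \ref{le:basic}(a),
\[
\partial g_n(\tilde\phi)=J+o_P(1),\qquad g_n(\tilde\phi)=Z_n+(J+o_P(1))(\tilde\phi-\phi_n).
\]
Substituting and using \eqref{eq:weights}, we get
\[
0=J^tW_SZ_n+o_P(n^{-1/2})+(I_S+o_P(1))(\tilde\phi-\phi_n).
\]
The matrix $I_S$ is invertible by C4($S$). The limit law follows from \eqref{eq:clt}, and the expansion in \eqref{eq:main} from Proposition \ref{pr:lin}. Finally $\hat I\to J^tW_SJ$.\qed

\subsection{Proof of Proposition \ref{pr:rank}}
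It suffices to treat $S=\{-,+\}$. Differentiating $m$ as in \eqref{eq:J}, we get $Jh=\int K'(F_0^*)\,a_h\,dy$. Here $a_h=\partial_\alpha F_0(.|\alpha^*)h_\alpha-\dot Gh$ is integrable, does not depend on $\ell$, and vanishes a.e.\ outside $\{0<F_0^*<1\}$. Let $\nu_h$ be the image of $a_h\,dy$ under $F_0^*$. It is a finite signed measure on $(0,1)$, and $Jh=\int K'd\nu_h$.

The equation $AJh=0$ says that $\nu_h$ annihilates the polynomials of degree less than $\ell$ which vanish at $0$ and $1$ and have integral zero. So the kernels of $AJ$ decrease with $\ell$ and are eventually constant. Let $h$ belong to all of them. For some constant $c$, the measure $\nu_h-c\,dt$ annihilates every polynomial which vanishes at $0$ and $1$. By Weierstrass' theorem, $\nu_h=c\,dt$. Hence $Jh=c(K(1)-K(0))=0$ for every $\ell$, and $h=0$.\qed

\subsection{Proof of Theorem \ref{th:adapt}}
Let $S=S^*$. If $S=\emptyset$, the weights \eqref{eq:W1} and \eqref{eq:W2} coincide. Otherwise, it suffices to check \eqref{eq:weights} for \eqref{eq:W2}.

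\emph{Step 1: a self-normalized bound.} For $\sigma\in S$, put $Y_i=(X_i)_\sigma$ and $V_{n,\sigma}=n^{-1}\sum_iY_i^2$, which tends to infinity almost surely. We claim that
\begin{equation}\label{eq:self}
\sqrt n\,(\bar Y_n-\E Y_1)/V_{n,\sigma}=o_P(1).
\end{equation}
Fix $M>0$. Let $t=M\sqrt n$, $\mu_1=\E[Y_1\one_{Y_1>t}]$ and $\mu_2=\E[Y_1^2\one_{Y_1\le t}]$. Then $\mu_2\to\infty$. By \eqref{eq:feller}, $t\mu_1\le C\mu_2$ for large $n$, with $C$ independent of $M$. The average of the $Y_i^2\one_{Y_i\le t}$ has mean $\mu_2$ and variance at most $M^2\mu_2$, so $V_{n,\sigma}\ge(1+o_P(1))\mu_2$. Splitting the $Y_i$ at $t$ and using $Y_i\one_{Y_i>t}\le Y_i^2/t$,
\[
\sqrt n\,|\bar Y_n-\E Y_1|\le O_P(\sqrt{\mu_2})+V_{n,\sigma}/M+t\mu_1/M .
\]
The ratio in \eqref{eq:self} is thus at most $(1+C)/M+o_P(1)$ in absolute value. Since $M$ is arbitrary, the claim follows.

\emph{Step 2: inversion of $\hat\Sigma$.} Assumption C4($S$) forces $q\ge2$, so $v_+$ and $v_-$ are independent. Choose a matrix $A'$, with rows indexed by $S$, such that the vectors $A'v_\sigma$, $\sigma\in S$, form the canonical basis. The rows of $A$ and $A'$ together form a basis of $\R^q$. Put
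\begin{gather*}
\hat\Gamma=A\hat\Sigma A^t,\qquad\hat\Xi=A'\hat\Sigma A^t,\\
\hat N=A'-\hat\Xi\hat\Gamma^{-1}A,\qquad\hat\Delta=A'\hat\Sigma A'^t-\hat\Xi\hat\Gamma^{-1}\hat\Xi^t .
\end{gather*}
When $\hat\Gamma$ and $\hat\Delta$ are invertible, block inversion gives
\begin{equation}\label{eq:block}
\hat\Sigma^{-1}=A^t\hat\Gamma^{-1}A+\hat N^t\hat\Delta^{-1}\hat N .
\end{equation}
Expand the entries of these matrices with \eqref{eq:split}, using $x_+x_-=0$. A term $x_\sigma^2$ with $\sigma\in S$ occurs only in the diagonal entry $\sigma$ of $A'\hat\Sigma A'^t$. All other terms are bounded by $O_P(1)$ times averages of integrable variables. With $V_n=\mathrm{diag}(V_{n,\sigma})$, we obtain
\[
\hat N=O_P(1),\qquad\hat\Delta=(1-\hat\lambda)^{-2}V_n+O_P(1).
\]
So $\hat\Delta$ is invertible with probability tending to one, and $\hat\Delta^{-1}=O_P(1)V_n^{-1}$. By \eqref{eq:clt} and \eqref{eq:block}, $\hat\Sigma^{-1}=W_S+o_P(1)$.

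By \eqref{eq:split} and Proposition \ref{pr:lin}, coordinate $\sigma$ of $\hat NZ_n$ equals $(\bar Y_n-\E Y_1)/(1-\lambda^*)+O_P(n^{-1/2})$. Hence $\hat\Delta^{-1}\hat NZ_n=o_P(n^{-1/2})$ by \eqref{eq:self}. This gives \eqref{eq:weights}.\qed

\subsection{Construction of submodels}
In this subsection $\omega=(\phi,P_0)$ is a point of $\M$ at which C3 holds, and $P=P_\omega$. The quantities $u$, $\zeta$, $J$ and $W_S$ are computed at $\omega$. Put $U=(1-\lambda)u$. By \eqref{eq:taylor} and \eqref{eq:fubini},
\begin{equation}\label{eq:LQ}
\Lambda(Q)=m(\alpha)-\int U\,d(Q-P_0)+O\big(\|Q-F_0\|_\infty\|Q-F_0\|_1\big).
\end{equation}
The first lemma restores the constraints after a small perturbation.

\begin{lemma}\label{le:repair}
There are $\eta>0$ and a bounded, compactly supported $b^\circ:\R\to\R^q$ such that $\int b^\circ dP_0=0$, $\int U(b^\circ)^tdP_0=-\Id$, and the following holds. Let $Q$ be a law with $Q\ge P_0/2$, as measures, on the support of $b^\circ$. If $\|Q-F_0\|_1\le\eta$ and $|z-\Lambda(Q)|\le\eta$, then there is $c\in\R^q$ with $|c|\le2|z-\Lambda(Q)|$ such that $Q_c=Q+(c^tb^\circ)P_0$ is a law and $\Lambda(Q_c)=z$.
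\end{lemma}

\begin{proof}
The map $b\mapsto\int Ub\,dP_0$, defined on bounded, compactly supported, $P_0$-centered functions, is onto $\R^q$. Otherwise $c^tU$ would be $P_0$-a.s.\ constant for some $c\ne0$, against Lemma \ref{le:basic}(c). This provides $b^\circ$.

The function $a(y)=\int_{-\infty}^yb^\circ dP_0$ is bounded with compact support. The derivative of $c\mapsto\Lambda(Q_c)$ is $\int K'(Q+c^ta)\,a^tdy$. By \eqref{eq:fubini}, it is within $C(\|Q-F_0\|_1+|c|)$ of $\Id$. For small $\eta$, the map $c\mapsto c+z-\Lambda(Q_c)$ is therefore a $\frac12$-contraction of the ball $|c|\le2|z-\Lambda(Q)|$ into itself, and $|c^tb^\circ|\le\frac12$ on this ball. Take its fixed point.
\end{proof}

Call $(h,b)$ \emph{admissible} if $b$ is bounded and
\begin{equation}\label{eq:adm}
\int b\,dP_0=0,\qquad\int Ub\,dP_0=-\partial m(\alpha)h_\alpha .
\end{equation}
By \eqref{eq:LQ}, every path has an admissible direction. Conversely, if $(h,b)$ is admissible, Lemma \ref{le:repair} with $Q=(1+tb)P_0$ and $z=m(\alpha+th_\alpha)$ gives $c=o(t)$, and hence a path with this direction.

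Assume C5($S$), and let $\dot l$ be the score of $P_1(.|\theta)$. Along a path, the joint law of an observation and of its component label is differentiable in quadratic mean. So is the marginal law, whose score is the conditional expectation of the joint score \citep[Section 25.5.2]{vdV}. This score is
\[
s_{h,b}=k_h+rb,\qquad k_h=\frac{h_\lambda(f_1-f_0)+\lambda f_1\,h_\theta^t\dot l}{f},\qquad r=\frac{(1-\lambda)f_0}{f}.
\]

\begin{lemma}\label{le:tangent}
Assume C5($S$). Suppose that $S$ is the set of heavy tails of $P$ and that $P_1(.|\theta)\ll P_0$. Then $\E[A\zeta\,s_{h,b}]=-AJh$ for all admissible $(h,b)$. Moreover, for every $h\in\R^p$, there are admissible pairs $(h,b_j)$ such that
\[
s_{h,b_j}\to s_h:=-h^tJ^tW_S\zeta\quad\text{in }L^2(P).
\]
\end{lemma}

\begin{proof}
Differentiability in quadratic mean gives $\partial_\theta F_1(y|\theta)h_\theta=\int_{-\infty}^yh_\theta^t\dot l\,dP_1$ for a.e.\ $y$. So \eqref{eq:Gdot} reads $\dot Gh(y)=-(1-\lambda)^{-1}\int_{-\infty}^yk_h\,dP$. The function $x\mapsto\int_0^x|AK'(F_0)|$ is bounded in absolute value by $C(1+\sum_{\sigma\notin S}x_\sigma)$, which is in $L^2(P)$. We may thus apply \eqref{eq:fubini} in \eqref{eq:J}, and get
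\begin{equation}\label{eq:AJ}
AJh=A\,\partial m(\alpha)h_\alpha-\E[A\zeta\,k_h].
\end{equation}
Since $\E[\zeta rb]=\int Ub\,dP_0$ for centered $b$, the first claim follows from \eqref{eq:adm}.

Let $L_0^2(P)$ be the space of centered functions in $L^2(P)$, and consider the subspace
\[
\mathcal G=\Big\{\Big(rb,\int Ub\,dP_0\Big):b\text{ bounded},\ \int b\,dP_0=0\Big\}\subset L_0^2(P)\times\R^q .
\]
If $(e,c)$ is orthogonal to $\mathcal G$, then $\int(e+c^t\zeta)\,b\,dP_0=0$ for all these $b$. So $e+c^t\zeta$ is $P_0$-a.s.\ constant. As $P\ll P_0$ and both terms are centered, $e=-c^t\zeta$ $P$-a.s. In particular $c^t\zeta\in L^2(P)$. By \eqref{eq:split}, this forces $c^tv_\sigma=0$ for every heavy tail, so $c$ is a combination of the rows of $A$.

By \eqref{eq:AJ} and $\E[A\zeta s_h]=-AJh$, we have $\E[A\zeta(s_h-k_h)]=-A\,\partial m(\alpha)h_\alpha$. Hence $(s_h-k_h,-\partial m(\alpha)h_\alpha)$ is orthogonal to every such $(e,c)$, and lies in the closure of $\mathcal G$. So there are bounded centered $b_j$ with $rb_j\to s_h-k_h$ and $\eps_j:=\int Ub_j\,dP_0+\partial m(\alpha)h_\alpha\to0$. The pairs $(h,b_j+\eps_j^tb^\circ)$ are admissible, and their scores converge to $s_h$.
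\end{proof}

\subsection{Proof of Theorem \ref{th:eff}}
We use the convolution and local asymptotic minimax theorems in the following form \citep[Theorems 3.11.2 and 3.11.5]{vdVW}. Consider paths which are differentiable in quadratic mean and whose scores form a linear space. Suppose that the parameter along the path with score $s$ is $\phi+t\,\E[\chi s]$, and that the coordinates of $\chi$ lie in the closure of this space. Then the limit law of a regular estimator has $\N(0,\E\chi\chi^t)$ as a convolution factor. Moreover, for any estimator, the supremum over finite sets of paths of the $\liminf$ of the maximal risk at $t=n^{-1/2}$ is at least $\int\mathsf L\,d\N(0,\E\chi\chi^t)$.

(a) The scores $s_{h,b}$ form a linear space. By Lemma \ref{le:tangent}, $\E[\chi_Ss_{h,b}]=h$, and $h^tI_S\chi_S=s_h$ lies in its closure for every $h$. Finally $\E\chi_S\chi_S^t=I_S^{-1}$.

(b) We approximate $\omega^*$ by points to which (a) applies. For $\sigma\in S$, choose $x_j\to\infty$ such that $w\le2^{-j}x_j^2$ on $\sigma[x_j,x_j+1]$, and spread the mass $x_j^{-2}$ uniformly on this interval. Add the measure $e^{-x^2}dx/w(x)$ and normalize. The resulting law $R$ has a positive density, $\int w\,dR<\infty$, and $\int x_\sigma^2\,dR=\infty$ for $\sigma\in S$.

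Apply Lemma \ref{le:repair} to $Q=(1-\eps)P_0^*+\eps R$ and $z=m(\alpha^*)$; here $c=O(\eps)$. For small $\eps$, we obtain $\omega^\eps=(\phi^*,P_0^\eps)\in\M_w$ with $P_0^\eps\ge\eps R$ and $d_w(\omega^\eps,\omega^*)\to0$. Its set of heavy tails is exactly $S$, and $P_1(.|\theta^*)\ll P_0^\eps$.

Convergence for $d_w$ implies the $L^1$ convergence of the cdfs and, with C5($S$), the uniform integrability required in Theorem \ref{th:main}. By Lemma \ref{le:basic}, $J$, $\Gamma$ and $I_S$ are therefore $d_w$-continuous near $\omega^*$. In particular, C4($S$) holds at $\omega^\eps$ for small $\eps$. Any finite set of paths through $\omega^\eps\in\mathcal B_\delta$ lies in $\mathcal B_\delta$ for small $t$. The minimax theorem at $\omega^\eps$ thus gives the lower bound $\int\mathsf L\,d\N(0,I_S(\omega^\eps)^{-1})$. Let $\eps\to0$.

If $\tilde\phi_S$ did not attain the bound, its risk would exceed it by a fixed amount along some $n_j\to\infty$ and $\omega_{n_j}\to\omega^*$. This contradicts the second part of Theorem \ref{th:main}.

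(c) Choose $h$ with $AJh=0$ and $|h|=3M$, and let $\gamma>0$. At $\omega^\eps$ we have $\E s_h^2=h^tI_S(\omega^\eps)h$, which tends to $0$ with $\eps$. For small $\eps$, Lemma \ref{le:tangent} gives a path through $\omega^\eps$ with direction $h$ whose score has norm less than $\gamma$. By local asymptotic normality, the laws of the sample at $t=0$ and at $t=n^{-1/2}$ are eventually within $\gamma$ in total variation. The events $\{|\sqrt n(T_n-\phi^*)|\le M\}$ and $\{|\sqrt n(T_n-\phi^*)-h|\le M\}$ are disjoint. So one of the two error probabilities is at least $(1-\gamma)/2$. Let $\gamma\to0$.\qed

\subsection{Proof of Theorem \ref{th:no}}
\emph{Step 1: choice of the ball.} Let $\Xi$, $N$ and $\Delta$ be the population versions of the matrices in \eqref{eq:block}. At a point of finite variance,
\[
I_\emptyset=I_S+(NJ)^t\Delta^{-1}NJ,\qquad J^t\Sigma^{-1}v_\sigma=(NJ)^t\Delta^{-1}A'v_\sigma\quad(\sigma\in S).
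\]
Thus $NJ\ne0$ at $\omega^*$. The entries of $\Gamma$ and $\Xi$ contain no term $x_\sigma^2$ with $\sigma\in S$, so $NJ$ is $d_w$-continuous. Choose $\delta$ so small that C3, C4($S$), C5($S$) and $NJ\neq0$ hold on $\mathcal B_\delta$, together with the hypotheses on $P_1$ and $T_n$. At each point of $\mathcal B_\delta$ with finite variance, there is then $\sigma\in S$ with $J^t\Sigma^{-1}v_\sigma\ne0$.

These points are dense in $\mathcal B_\delta$. To see this, condition $P_0$ on $[-t,t]$, apply Lemma \ref{le:repair} with $z=m(\alpha)$, and let $t\to\infty$.

\emph{Step 2: hiding mass in a tail.} We use the device of \citet{BS}. Fix a point $\omega=(\phi,P_0)\in\mathcal B_\delta$ of finite variance, a corresponding $\sigma$, and $\tau>0$. Put
\[
\kappa_n=\Big(\sup_{\sigma x\ge\sqrt n}w(x)/x^2\Big)^{-1/2}\to\infty,\qquad x_n=\kappa_n\sqrt n,\qquad\eps_n=\frac\tau{n\kappa_n}.
\]
Let $R_n$ be uniform on $\sigma[x_n,x_n+1]$, let $b=\tau v_\sigma^tb^\circ$, and set
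\[
Q_n=(1-\eps_n)(1+b/\sqrt n)P_0+\eps_nR_n .
\]
We have $\int Ub\,dP_0=-\tau v_\sigma$ and, by \eqref{eq:split}, $\eps_n\int U\,dR_n=\tau v_\sigma/\sqrt n+O(\eps_n)$. The terms of order $n^{-1/2}$ cancel in \eqref{eq:LQ}. Both norms in its remainder are $O(n^{-1/2})$, so $\Lambda(Q_n)=m(\alpha)+O(1/n)$. Lemma \ref{le:repair} provides $c_n=O(1/n)$ such that $\omega_n=(\phi,Q_n+(c_n^tb^\circ)P_0)\in\M_w$. Since $\eps_n\int w\,dR_n=O(1/\kappa_n)$, we have $d_w(\omega_n,\omega)\to0$.

Let $b_n=b+\sqrt n\,c_n^tb^\circ$, which tends uniformly to $b$. The total variation distance between $P_{\omega_n}$ and $(1+rb_n/\sqrt n)P_\omega$ is $O(\eps_n)=o(1/n)$, so the distance between their $n$-fold products tends to zero. The second sequence is a contiguous alternative to $P_\omega$ with score $rb$, and $\E[\zeta rb]=-\tau v_\sigma$. By \eqref{eq:effT} and Le Cam's third lemma, under $\omega_n$,
\begin{equation}\label{eq:bias}
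\sqrt n(T_n-\phi)\xrightarrow{\ \mathcal L\ }\N\big(\tau I_\emptyset^{-1}J^t\Sigma^{-1}v_\sigma,\ I_\emptyset^{-1}\big).
\end{equation}
The norm of the mean tends to infinity with $\tau$.

\emph{Step 3: Baire's theorem.} For integers $M\ge1$, let
\[
\mathcal C_M=\Big\{\omega\in\mathcal B_\delta:\ \E_\omega\min\big(1,\sqrt n|T_n-\phi|/M\big)\le\tfrac12\ \text{ for all }n\Big\}.
\]
Every point at which $\sqrt n(T_n-\phi)$ is tight belongs to some $\mathcal C_M$. The map $\omega\mapsto P_\omega$ is continuous in total variation by C5($S$), so $\mathcal C_M$ is closed in $\mathcal B_\delta$.

Suppose that $\mathcal C_M$ has nonempty interior. By Step 1, this interior contains a point $\omega$ of finite variance. For every $\tau$, the points $\omega_n$ of Step 2 then belong to $\mathcal C_M$ for large $n$. This contradicts \eqref{eq:bias} when $\tau$ is large. Each $\mathcal C_M$ is therefore nowhere dense. Since $\mathcal B_\delta$ is open in a complete metric space, $\mathcal B_\delta\setminus\bigcup_M\mathcal C_M$ is a dense $G_\delta$ subset of it.\qed

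\end{document}
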